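# An exponential lower bound for computing correlated equilibria with best-response oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the number of oracle calls needed to compute an $\varepsilon$-correlated equilibrium of a two-player game with convex strategy sets in $\mathbb R^d$. Swap regret minimization uses $(1/\varepsilon)^{O(1/\varepsilon)}$ calls [Dagan et al., 2024, Peng and Rubinstein, 2024], and online learners are known to need superpolynomially many rounds. This left open whether some other algorithm succeeds with $\mathrm{poly}(d,1/\varepsilon)$ calls.

We prove that none does. For Lipschitz concave games on the Euclidean ball, randomized algorithms need $2^{\tilde\Omega(1/\varepsilon)}$ queries in dimension $\mathrm{poly}(1/\varepsilon)$, which is tight up to logarithms in the exponent. For known bilinear losses and strategy sets given by linear minimization oracles, they need $2^{\Omega(\varepsilon^{-1/3})}$ calls. In the latter model, coarse correlated equilibria have dimension-free complexity $\Theta(\varepsilon^{-2})$.

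## 1 Introduction

We consider two players with convex compact strategy sets $X,Y$ in the unit ball of $\mathbb R^d$ and continuous losses $\ell_1,\ell_2$ on $X\times Y$. Each loss is convex and $1$-Lipschitz in its player's own strategy. Such games are called *concave*, after their utilities. A distribution $\mu$ on $X\times Y$ is an *$\varepsilon$-correlated equilibrium* ($\varepsilon$-CE) if
$$
\mathbb E_{(x,y)\sim\mu}\big[\ell_1(x,y)-\ell_1(\phi(x),y)\big]\le\varepsilon
$$
for every measurable $\phi:X\to X$, and likewise for the second player. It is an *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) if this holds for constant maps $\phi$.

Correlated equilibria are tractable when players have polynomially many pure strategies [Papadimitriou and Roughgarden, 2008]. Paths, policies and predictors are too numerous to list, so algorithms reach them through gradients or best responses. With such oracles, polynomial algorithms are known when $\phi$ is linear [Daskalakis et al., 2025] or a polynomial of bounded degree [Zhang et al., 2025]. For unrestricted $\phi$, known methods are exponential in $d$ or in $1/\varepsilon$.

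We ask whether this cost belongs to the equilibrium or only to the learning dynamics that compute it. An offline algorithm controls both players, may query anywhere, and may discard or reweight points in hindsight. We show that the exponential cost remains.

### 1.1 Related work

Dagan et al. [2024] and Peng and Rubinstein [2024] reduce swap regret to external regret. These papers and Daskalakis et al. [2024] also show that online learners need $\exp(\varepsilon^{-c})$ rounds, for constants $c<1$. Those bounds concern adversarial loss sequences and do not constrain offline algorithms. Closest to our question, Anagnostides et al. [2026] give conditional evidence of offline hardness, by reducing fixed points of contractions to correlated equilibria of concave quadratic games. The query lower bounds of Hart and Nisan [2018] concern many players, and apply to deterministic algorithms or exact equilibria.

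For best-response oracles, Hazan and Koren [2016] prove a lower bound polynomial in the number of actions. It already holds for zero-sum games, so it does not separate CE from CCE. With linear minimization oracles, bilinear zero-sum games take $O(\varepsilon^{-2})$ calls [Juditsky and Nemirovski, 2016]. In general-sum games, Online Frank–Wolfe [Hazan and Kale, 2012] gives a CCE with $O(\varepsilon^{-4})$ calls, and no adversarial regret guarantee improves on this [Weibel et al., 2026]. Chakrabarti et al. [2024] obtain faster rates on polytopes, with constants depending on their geometry.

Our instances use several known devices.

- Tree traversals appear in the online lower bounds cited above.
- Offset linear pieces along hidden random directions come from Nemirovski [1994] and Woodworth and Srebro [2016].
- Weights of order $i^{-1/2}$ are familiar from the square-root factorization of prefix sums [Fichtenberger et al., 2023].
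- To control a linear minimization oracle, we use the decoy ball and shrinkage of Weibel et al. [2026], and their comparison with a clean run.

### 1.2 Setting

We study two oracle models.

**Loss queries.** Both strategy sets are the unit ball, and the losses are unknown. A query $(x,y)$ returns the entire functions $\ell_1(\cdot,y)$ and $\ell_2(x,\cdot)$, together with the germs of both losses at $(x,y)$. This includes values, derivatives and best responses.

**Linear minimization.** The losses are $\ell_1=\langle x,Ay\rangle$ and $\ell_2=\langle y,Bx\rangle$, where $A,B$ are known and have operator norm at most $1$. The strategy sets are unknown. A call to the linear minimization oracle (LMO) of either set returns a minimizer of $\langle g,\cdot\rangle$, for any chosen $g$. The tie-breaking rule is part of the instance. A best response to $y$ is the special case $g=Ay$.

**Algorithms.** An algorithm may be randomized, has unlimited computation, and knows the distribution of the instance. Its queries and its output $\mu$ are measurable functions of its randomness and of the answers received. The support of $\mu$ is unrestricted.

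### 1.3 Contributions

**Lower bound for concave games (Section 2).** An $\varepsilon$-CE requires
$$
2^{\Omega\left(1/(\varepsilon\sqrt{\log(1/\varepsilon)})\right)}
$$
loss queries in dimension $\mathrm{poly}(1/\varepsilon)$. The construction gives the same bound for online swap regret with convex losses. It also gives cryptographic hardness when the losses are supplied as programs.

**Lower bound for bilinear games (Section 3).** An $\varepsilon$-CE requires $2^{\Omega(\varepsilon^{-1/3})}$ LMO calls, again in dimension $\mathrm{poly}(1/\varepsilon)$. Hence the polynomial oracle algorithms for linear and low-degree deviations cannot be extended to all deviations.

**Tight bound for coarse equilibria (Section 4).** In bilinear general-sum games of unrestricted dimension, an $\varepsilon$-CCE takes $\Theta(\varepsilon^{-2})$ LMO calls.

## 2 Lower bound for concave games

**Theorem 2.1 (Lower bound for loss queries).** *Let $k\ge2$ and $\varepsilon=1/(200k\sqrt{2+\ln k})$. There is a distribution over symmetric concave games on the unit ball of $\mathbb R^d$, with $d=O(k^7)$, such that every algorithm making at most $2^k-2$ loss queries outputs an $\varepsilon$-CE with probability at most $0.02$. Each loss is also $d$-Lipschitz in the opponent's strategy.*

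The complete proofs for this section are in Appendix A. Strategies are arranged in exponentially many stages. In every pair of strategies, the player at the earlier stage has a profitable deviation that depends only on their own recommendation. An equilibrium must therefore reach the last stage, while a query advances by at most one.

### 2.1 Design of the hard instance

**The tree.** Take a complete binary tree with $k$ levels, and number its $N=2^k-1$ nodes in preorder. The *path* $P(t)$ consists of $t$ and its ancestors. The set $\{t,\dots,N\}$ is a disjoint union of maximal subtrees, and the *frontier* $R(t)$ is the set of their roots. Each node of $R(t)$ other than $t$ is the right child of a proper ancestor of $t$. Thus
$$
|P(t)|\le k,\qquad |R(t)|\le k,\qquad |R(t)\cap P(s)|=\mathbf 1\{s\ge t\}. \tag{1}
$$

**The keys.** Set
$$
\delta=\frac1{2000k^{3/2}},\qquad \tau=\frac{\delta^2}{100},\qquad d=\Big\lceil\frac{10k}{\tau^2}\Big\rceil .
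$$
The *keys* $e_1,\dots,e_N$ are independent uniform unit vectors of $\mathbb R^d$. With high probability,
$$
|\langle e_u,e_v\rangle|\le\tau\quad\text{for all }u\ne v. \tag{2}
$$
If (2) fails, we replace the instance by an arbitrary fixed one. All deterministic statements below assume (2).

**The stages.** We call $t\in\{1,\dots,N+1\}$ a *stage* of a point $p$ if

- (S1) $|\langle p,e_u\rangle|\le\delta$ for all $t\le u\le N$, and
- (S2) $t=1$ or $|\langle p,e_{t-1}\rangle|\ge\delta/2$.

Every point has a stage. Its smallest is $1+\max\{u:|\langle p,e_u\rangle|>\delta\}$, where $\max\emptyset=0$. Stage $N+1$ is called *final*.

To make the game continuous, we randomize the stage. Let $\chi_u(p)$ be $2|\langle p,e_u\rangle|/\delta-1$ clipped to $[0,1]$, let $\chi_0=1$, and put
$$
\pi_t(p)=\chi_{t-1}(p)\prod_{u=t}^N\big(1-\chi_u(p)\big).
$$
These weights sum to one and are supported on stages of $p$.

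**The losses.** Let $\beta=1/(10k)$ and $\Lambda=\sqrt{2+\ln k}$. If the path from the root to $s$ is $v_1,\dots,v_n$, define the concave reward
$$
\rho_s(p)=\min_{1\le j\le n+1}\Big\{j\beta+\sum_{i=j}^n\frac{\langle p,e_{v_i}\rangle}{\sqrt{i-j+1}}\Big\}, \tag{3}
$$
and let $\rho_{N+1}=\rho_N$. A player who uses $p$ against $p'$ has loss
$$
\ell(p,p')=-\frac1\Lambda\sum_{s=1}^{N+1}\pi_s(p')\,\rho_s(p).
$$
The opponent's stage selects a path, and the player is rewarded for following it far from the root.

### 2.2 Every equilibrium reaches the final stage

**Lemma 2.2.** *Let $\|p\|\le1$, and let $t\le N$ be a stage of $p$. There is a point $p_t^+$ of the unit ball, continuous in $p$, such that for all $1\le s\le N+1$,*
$$
\rho_s(p_t^+)-\rho_s(p)\ge\beta\big(0.5\cdot\mathbf 1\{s\ge t\}-0.04\big).
$$

*Proof sketch. (The complete proof is in Appendix A.2.)* On $P(t)\cup R(t)$, replace each coordinate $z$ by $\sqrt{z_+^2+\beta^2}$. By Cauchy–Schwarz, this raises every nearly active piece of every later reward by $\beta/2$. The squared norm grows by only $O(k\beta^2)$, so rescaling into the ball costs a small fraction of $\beta$.

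Of two stages, one is at most the other. Adding the two players' gains gives the following.

**Proposition 2.3.** *With $\varepsilon$ as in Theorem 2.1, under every $\varepsilon$-CE the first player's recommendation satisfies $|\langle p,e_N\rangle|\ge\delta/2$ with probability at least $3/4$.*

### 2.3 Every call reveals at most one key

A vector $v$ is *blind beyond $L$* if $|\langle v,e_u\rangle|\le\tau\|v\|$ for all $u>L$.

**Definition 2.4 (Sequential oracle).** An oracle is *sequential* if each query determines two vectors, its *probes*, with the following property. For each $0\le L<N$, there is a function of the query and of $e_1,\dots,e_{L+1}$ that equals the oracle's answer whenever (2) holds and both probes are blind beyond $L$.

**Lemma 2.5.** *Suppose an algorithm makes at most $N-1$ calls to a sequential oracle and outputs a vector $v$. With probability at least $0.99$, condition (2) holds and $|\langle v,e_N\rangle|\le\tau\|v\|$.*

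The loss oracle is sequential, with the queried strategies as probes. Theorem 2.1 follows from Proposition 2.3 and Lemma 2.5, applied to a sample from the output.

### 2.4 Remarks

**Online swap regret.** Suppose a learner chooses a distribution $\mu_t$ on the unit ball and then sees a convex $1$-Lipschitz loss $f_t$. Its average swap regret is
$$
\sup_\phi \frac1T\sum_{t\le T}\mathbb E_{p\sim\mu_t}[f_t(p)-f_t(\phi(p))].
$$

**Corollary 2.6.** *With $k,d,\varepsilon$ as in Theorem 2.1 and any $T\le2^k-1$, an oblivious adversary forces expected average swap regret at least $\varepsilon$.*

Average external regret $\varepsilon$ takes only $O(\varepsilon^{-2})$ rounds here. So the exponent $1/\varepsilon$ in the general reduction from swap to external regret is optimal up to logarithms.

**Losses given as programs.** An instance of Sink-of-Verifiable-Line (SVL) consists of a string $z_1$, a length $n_0$ in binary, and two circuits. The first maps $z_t$ to $z_{t+1}$. The second is promised to accept $(z,t)$, for $t\le n_0$, exactly when $z=z_t$. The task is to find $z_{n_0}$. SVL is hard assuming subexponentially secure indistinguishability obfuscation and injective one-way functions [Bitansky et al., 2015].

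**Corollary 2.7.** *Consider two-player concave games on the unit ball of $\mathbb R^d$, given by programs that evaluate the losses to any precision in polynomial time. If a $(1/d)$-CE of every such game can be sampled in polynomial time, then SVL has a randomized polynomial-time algorithm.*

## 3 Lower bound for bilinear games

We now make the losses known and bilinear, and hide the instance in the strategy set. An LMO optimizes globally, so it could return a strategy from a late stage. We prevent this by adding strategies that the oracle prefers but that are costly to play.

**Theorem 3.1 (Lower bound for LMO calls).** *Let $k\ge2$ and $\varepsilon=(4000k)^{-3}$. In dimension $O(k^7)$, there are a fixed matrix $A=B$ and a distribution over strategy sets $X=Y$, with their oracles, such that every algorithm making at most $2^k-2$ LMO calls outputs an $\varepsilon$-CE with probability at most $0.01$.*

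The complete proofs are in Appendix B.

### 3.1 The hidden instance

We keep the tree, keys and stages of Section 2.1. Define
$$
y_t=\frac1{\sqrt k}\sum_{u\in P(t)}e_u,\qquad w_t=\frac1{\sqrt k}\sum_{u\in R(t)}e_u,\qquad y_{N+1}=y_N .
$$
By (1) and (2), these vectors have squared norm at most $1.01$, and
$$
\big|k\langle w_t,y_s\rangle-\mathbf 1\{s\ge t\}\big|\le k^2\tau\le0.01. \tag{4}
$$

**The body.** Write $\mathbb B_r$ for the centered ball of radius $r$, and set
$$
\kappa=\frac{\delta^2}{16},\qquad r_t=\frac{k+1-|P(t)|}{8k^2},\qquad W=\bigcup_{t\le N}\big(y_t+\mathbb B_{r_t}\big).
$$
The radii are at most $1/(8k)$ and shrink with depth. An *action* is a vector $(1,c,p,\psi)\in\mathbb R^{2d+2}$, with *forecast* $p\in\mathbb B_2$ and *outcome* $\psi$, of one of two kinds:

- an *honest* action $(1,\|p\|^2,p,y_t)$, where $t$ is a stage of $p$;
- a *decoy* $(1,\|p\|^2+\kappa,p,\psi)$, where $\psi\in W$.

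The actions form a compact subset of $\mathbb B_5$. Let $K$ be their convex hull.

**The losses.** A player who uses $(c_0,c,p,\psi)$ against $(c_0',c',p',\psi')$ has loss
$$
c\,c_0'-2\langle p,\psi'\rangle. \tag{5}
$$
For an action, this equals $\|p-\psi'\|^2$, plus $\kappa$ for a decoy, up to a term that the player does not control. Each player is thus asked to forecast the other's outcome.

The bilinear form (5) has norm $2$. We obtain the normalized game by taking $X=Y=K/5$ and halving the form, which divides all losses by $50$. Since $50\varepsilon=\kappa/20$, it suffices to study $(\kappa/20)$-CE of (5) on $K$.

**The oracle.** For a query $(g_0,g_c,g_p,g_\psi)$, let $p_0$ be the lexicographically first minimizer on $\mathbb B_2$ of
$$
h(p)=g_c\|p\|^2+\langle g_p,p\rangle .
$$
Let $\psi_0=y_t-r_tg_\psi/\|g_\psi\|$, for the first $t$ minimizing $\langle g_\psi,y_t\rangle-r_t\|g_\psi\|$. If $g_\psi=0$, let $\psi_0=y_1$. The decoy with forecast $p_0$ and outcome $\psi_0$ is optimal among decoys. The oracle returns it unless an honest action is strictly better, in which case it returns the lexicographically first optimal honest action.

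### 3.2 Proof outline

**Step 1. Decoys create no early equilibrium.** A player who is recommended a decoy saves $\kappa$ by making the same forecast honestly. An honest player at stage $t$ moves the forecast slightly along $w_t$. By (4), this helps against every honest opponent at stage $t$ or later, and costs little otherwise.

**Lemma 3.2.** *In every $(\kappa/20)$-CE of (5), the mean outcome $\bar\psi$ of the first player satisfies $\langle\bar\psi,e_N\rangle\ge1/(2\sqrt k)$.*

**Step 2. Decoys make the oracle local.** An honest action can beat the best decoy only if its forecast is within $\sqrt\kappa=\delta/4$ of $p_0$. That distance is too small to acquire an unknown key. The shrinking radii keep the decoy from revealing one.

**Lemma 3.3.** *The oracle is sequential, with probes $p_0$ and $g_\psi$.*

**Conclusion.** Apply Lemma 2.5 to $v=\bar\psi$, which the algorithm's output determines. With probability at least $0.99$, condition (2) holds and $|\langle\bar\psi,e_N\rangle|\le\tau\|\bar\psi\|$. A distribution on $K\times K$ has $\|\bar\psi\|\le2$, and $2\tau<1/(2\sqrt k)$. By Lemma 3.2, the output is then not an equilibrium. This proves Theorem 3.1.

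**Other oracles.** Within its affine hull, $K$ contains the ball of radius $1/(8k)$ around $(1,2,0,y_1)$, and the query $0$ reveals $y_1$. For such a body, weak separation and membership can be simulated with polynomially many LMO calls [Grötschel et al., 1988]. An exponential lower bound therefore holds for these oracles too, at polynomially many bits of precision.

## 4 Upper bounds and coarse equilibria

The next bound follows from Dagan et al. [2024] and Peng and Rubinstein [2024]. Appendix C.1 recalls their argument.

**Proposition 4.1.** *In both models, an $\varepsilon$-CE can be computed with $(1/\varepsilon)^{O(1/\varepsilon)}$ calls, for $\varepsilon\le1/4$.*

Together with Theorem 2.1, this shows that the dimension-free complexity for loss queries is $2^{\tilde\Theta(1/\varepsilon)}$. Coarse equilibria are much cheaper.

**Theorem 4.2 (Coarse equilibria).** *Let $\varepsilon\le1/4$. A deterministic algorithm computes an $\varepsilon$-CCE of every bilinear game with $O(\varepsilon^{-2})$ LMO calls. In dimension $\mathrm{poly}(1/\varepsilon)$, every randomized algorithm that succeeds with probability $2/3$ needs $\Omega(\varepsilon^{-2})$ calls.*

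The lower bound adapts the usual sparsity argument for Frank–Wolfe methods [Jaggi, 2013]. The algorithm combines implicit proximal steps [Nemirovski, 2004, Piliouras et al., 2022] with approximate projections [Lan and Zhou, 2016].

Let $Z=X\times Y$ and $F(x,y)=(Ay,Bx)$. By the duality-gap bound of Jaggi [2013], for $0<\alpha\le1$, Frank–Wolfe on $\frac12\|z-v\|^2$ uses $O(1/\alpha)$ calls to find a point $z=\mathcal P_\alpha(v)\in Z$ with
$$
\langle z-v,z-u\rangle\le\alpha\quad\text{for all }u\in Z. \tag{6}
$$

**Algorithm 1.** Let $T=\lceil8/\varepsilon\rceil$ and $J=\lceil\log_2(36/\varepsilon)\rceil$, and obtain $z_0\in Z$ from the oracles. For $t=1,\dots,T$:

1. Set $z^0=z_{t-1}$.
2. For $j=1,\dots,J+2$, set $z^j=\mathcal P_{2^{-j}}\big(z_{t-1}-\tfrac12F(z^{j-1})\big)$.
3. Set $\tilde z_t=z^{J+1}$ and $z_t=z^{J+2}$.

Output the uniform distribution on $\tilde z_1,\dots,\tilde z_T$.

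## 5 Conclusion

Correlated equilibria of two-player games cannot be computed with $\mathrm{poly}(d,1/\varepsilon)$ loss queries or linear minimizations. For concave games, swap regret minimization is optimal among all algorithms, up to logarithms in the exponent. For bilinear games, coarse equilibria cost $\Theta(\varepsilon^{-2})$ calls, and our bounds for correlated equilibria leave a gap between $2^{\Omega(\varepsilon^{-1/3})}$ and $2^{\tilde O(1/\varepsilon)}$. These results do not settle the case of an explicitly given extensive-form game.

## A Proofs for Section 2: concave games

We use the following elementary bounds:
$$
\sqrt n\le\sum_{i\le n}i^{-1/2}\le2\sqrt n,\qquad 2\sqrt k\,\delta=\frac\beta{100},\qquad 4k\tau\le\delta,\qquad16k\tau\le\beta^2. \tag{7}
$$

### A.1 Regularity of the game

Each piece in (3) has a gradient of squared norm at most $\sum_{i\le k}1/i+4k\tau\le\Lambda^2$. Hence $\ell(\cdot,p')$ is convex and $1$-Lipschitz. Since $\rho_s(0)=\beta$, we also have $|\ell|\le2$ on the unit ball.

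Suppose $\|p\|\le1$ and $m$ keys satisfy $|\langle p,e_u\rangle|\ge\delta/2$. Summing these keys with the appropriate signs gives $m\delta/2\le\sqrt{m+m^2\tau}$, so $m\le5/\delta^2$. Between two points of the ball, at most $10/\delta^2$ of the values $\chi_u$ therefore differ, and each $\chi_u$ is $(2/\delta)$-Lipschitz.

The distribution $\pi(p)$ is the law of one plus the index of the last success among independent coins with biases $\chi_0(p),\dots,\chi_N(p)$. Coupling the coins shows that $\pi$ is $(20/\delta^3)$-Lipschitz in total variation. Thus $\ell(p,\cdot)$ has Lipschitz constant at most $80/\delta^3\le d$.

### A.2 Proof of Lemma 2.2

Since $\rho_{N+1}=\rho_N$ and $t\le N$, we may assume $s\le N$. Write $p_u=\langle p,e_u\rangle$ and $U=P(t)\cup R(t)$. Define
$$
a_u=\begin{cases}\sqrt{(p_u)_+^2+\beta^2},&u\in U,\\ p_u,&u\notin U,\end{cases}
\qquad \tilde p=p+\sum_{u\in U}(a_u-p_u)e_u ,
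$$
and let $p_t^+=(1-\lambda)\tilde p$ with $\lambda=\frac32k\beta^2$. Let $\rho_s[a]$ denote (3) with each $\langle p,e_u\rangle$ replaced by $a_u$.

*Step 1: Feasibility.* We have $0\le a_u-p_u\le2$, $a_u^2-p_u^2\le\beta^2$ and $|U|\le2k$. By (2) and (7),
$$
\|\tilde p\|^2\le1+\sum_{u\in U}(a_u^2-p_u^2)+16k^2\tau\le1+3k\beta^2=1+2\lambda .
$$
Since $(1-\lambda)^2(1+2\lambda)\le1$, the point $p_t^+$ lies in the unit ball.

*Step 2: The two error terms.* For every $u$, we have $|\langle\tilde p,e_u\rangle-a_u|\le4k\tau\le\delta$. Hence $\rho_s(\tilde p)\ge\rho_s[a]-\beta/100$. Concavity, $\rho_s(0)\ge0$ and $\rho_s\le(k+1)\beta$ then give
$$
\rho_s(p_t^+)\ge\rho_s(\tilde p)-\lambda(k+1)\beta\ge\rho_s[a]-0.04\beta .
$$
Because $a_u\ge p_u$, we always have $\rho_s[a]\ge\rho_s(p)$. It remains to show $\rho_s[a]\ge\rho_s(p)+\beta/2$ when $s\ge t$.

*Step 3: Pieces that start below the frontier.* Let $v_1,\dots,v_n$ be the path to $s\ge t$, and let $v_m$ be its node in $R(t)$. Then $v_1,\dots,v_m\in U$, and (S1) gives $|p_{v_i}|\le\delta$ for $i\ge m$. Piece $m$ shows that
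$$
\rho_s(p)\le m\beta+\beta/100 .
$$
A piece $j>m$, evaluated at $a$, is at least $(m+1)\beta-\beta/100$. This exceeds $\rho_s(p)+\beta/2$.

*Step 4: The remaining pieces.* Let $j\le m$, and put
$$
\nu=m-j+1,\qquad c_i=(i-j+1)^{-1/2},\qquad S=\sum_{i=j}^mc_ia_{v_i}>0 .
$$
If $S\ge\nu\beta$, piece $j$ at $a$ is again at least $(m+1)\beta-\beta/100$.

Suppose $S<\nu\beta$. For $u\in U$ we have $a_u-p_u\ge a_u-(p_u)_+\ge\beta^2/(2a_u)$. By Cauchy–Schwarz and (7), piece $j$ increases by at least
$$
\frac{\beta^2}2\sum_{i=j}^m\frac{c_i}{a_{v_i}}\ \ge\ \frac{\beta^2\big(\sum_{i=j}^mc_i\big)^2}{2S}\ \ge\ \frac{\beta^2\nu}{2\nu\beta}=\frac\beta2 .
$$
Its value at $p$ was at least $\rho_s(p)$. Every piece at $a$ is therefore at least $\rho_s(p)+\beta/2$. ∎

### A.3 Proof of Proposition 2.3

Set $p^+_{N+1}=p$, and consider the deviation $\phi(p)=\sum_t\pi_t(p)p_t^+$ for each player. Draw $(p,p')$ from the equilibrium, and then draw $t\sim\pi(p)$ and $t'\sim\pi(p')$ independently. By concavity of the rewards, the sum of the two expected gains is at least
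$$
\frac1\Lambda\,\mathbb E\Big[\rho_{t'}(p_t^+)-\rho_{t'}(p)+\rho_t\big((p')^+_{t'}\big)-\rho_t(p')\Big].
$$
The bracket is zero if both stages are final. Otherwise, by Lemma 2.2, a player with the smaller stage gains at least $0.46\beta$ and the other loses at most $0.04\beta$. Hence
$$
2\varepsilon\ge\frac{0.4\beta}{\Lambda}\Pr[t,t'\text{ are not both final}].
$$
Since $\varepsilon=\beta/(20\Lambda)$, this probability is at most $1/4$. Condition (S2) for the final stage gives the claim. ∎

### A.4 Proof of Lemma 2.5

Fix the algorithm's randomness. In the *clean run*, answer call $j$ with the function of Definition 2.4 for $L=j-1$. By induction, the probes of call $j$ depend only on $e_1,\dots,e_{j-1}$, and the output depends only on $e_1,\dots,e_{N-1}$.

A fixed vector $v$ and a uniform unit vector $e$ satisfy
$$
\Pr\big[|\langle v,e\rangle|>\tau\|v\|\big]\le2\exp(-d\tau^2/2).
$$
Apply this to all pairs of keys, to each probe of call $j$ against each $e_u$ with $u\ge j$, and to the output against $e_N$. There are at most $3N^2$ such events. Their total probability is at most $6\cdot4^k\exp(-5k)\le0.01$.

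Outside these events, (2) holds and every clean answer is the true answer. By induction on the calls, the two runs coincide, and so do their outputs. ∎

### A.5 Proof of Theorem 2.1

If a strategy $p$ is blind beyond $L$, then $\chi_u$ vanishes in a neighborhood of $p$ for all $u>L$. In that neighborhood, $\pi$ is supported on stages $t\le L+1$ and depends only on $e_1,\dots,e_L$. The corresponding rewards $\rho_t$ depend only on $e_1,\dots,e_{L+1}$. So the loss oracle is sequential.

Let the algorithm finish by drawing a first-player recommendation $p$ from its output. If (2) holds and the output is an $\varepsilon$-CE, then $|\langle p,e_N\rangle|\ge\delta/2>\tau\|p\|$ with probability at least $3/4$. By Lemma 2.5, the success probability is at most $\frac43\cdot0.01<0.02$. ∎

### A.6 Proof of Corollary 2.6

The adversary presents $f_t=-\rho_t/\Lambda$, or zero losses if (2) fails. In the clean run, which always presents $-\rho_t/\Lambda$, a sample $p_t\sim\mu_t$ is independent of $e_t,\dots,e_N$. By the union bound of Appendix A.4, with probability at least $0.99$, condition (2) holds and every $p_t$ is blind beyond $t-1$. On this event, the smallest stage of $p_t$ is at most $t$.

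Let $\phi$ apply Lemma 2.2 at the smallest stage of its argument, and leave the point unchanged if that stage is final. Its gain is at least $0.46\beta/\Lambda$ per round on the event above, and at least $-0.04\beta/\Lambda$ always. The expected average gain is at least $0.45\beta/\Lambda\ge\varepsilon$. ∎

### A.7 Proof of Corollary 2.7

Pad the line to length $N=2^k-1$ by repeating its last string. The *certificate* of node $t$ is $(t,(z_u)_{u\in P(t)})$, padded to a common polynomial length $b$. Certificates can be recognized efficiently. From the certificate of $t$ one can compute those of its ancestors, and also that of $t+1$, because $P(t+1)\subseteq P(t)\cup\{t+1\}$.

*Step 1: Explicit keys.* Take a prime $q$ between $2^{14}b\delta^{-6}$ and $2^{15}b\delta^{-6}$, and set $d=q^2$. Read each certificate as the coefficients of a polynomial of degree less than $b$ over $\mathbb F_q$. Let $e_t$ be $q^{-1/2}$ times the indicator of its graph. Two graphs share fewer than $b$ points, so (2) holds.

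*Step 2: Finding the active keys.* For $\|p\|\le1$, let $H$ be the set of coordinates of absolute value at least $\delta/(4\sqrt q)$. Then $|H|\le16q/\delta^2$. If the graph of $e_u$ meets $H$ in $m$ points, then
$$
|\langle p,e_u\rangle|\le\delta/4+\sqrt{m/q}.
$$
So $|\langle p,e_u\rangle|\ge\delta/2$ implies $m\ge q\delta^2/16>\sqrt{b|H|}$. The algorithm of Guruswami and Sudan [1999] lists, in polynomial time, all polynomials of degree less than $b$ that pass through more than $\sqrt{b|H|}$ points of $H$. We keep those that are certificates.

*Step 3: The reduction.* The list contains every $u\ge1$ with $\chi_u(p)>0$. It therefore yields all nonzero weights $\pi_t(p)$ and the keys appearing in the corresponding rewards. Thus the losses can be evaluated in polynomial time.

Proposition 2.3 uses only (2), and $1/d\le\varepsilon$. With probability at least $3/4$, Step 2 applied to a sampled recommendation returns the certificate of $N$, which contains $z_{n_0}$. ∎

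## B Proofs for Section 3: bilinear games

### B.1 Proof of Lemma 3.2

*Step 1: A deviation on actions.* We regard each honest action as carrying its stage. A deviation always moves to an honest action, at the smallest stage of its new forecast.

- A decoy keeps its forecast. It gains exactly $\kappa$.
- An honest action at the final stage is left unchanged.
- An honest action at stage $t\le N$ replaces $p$ by the projection of $p+k\kappa w_t$ onto $\mathbb B_2$.

In the last case, (S1) gives $\langle w_t,p\rangle\le\sqrt k\,\delta$. Every outcome $\psi'$ lies in $\mathbb B_2$, so projecting can only reduce the distance to it. The gain is at least
$$
2k\kappa\langle w_t,\psi'-p\rangle-1.01k^2\kappa^2\ \ge\ \kappa\big(2k\langle w_t,\psi'\rangle-0.01\big).
$$
Against an honest action at stage $t'$, this is at least $\kappa(2\cdot\mathbf 1\{t'\ge t\}-0.03)$, by (4). Against a decoy, we have $k\langle w_t,\psi'\rangle\ge-0.01-1.01/8$, so the gain is at least $-0.3\kappa$.

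The two players' gains therefore sum to zero when both actions are final, and to at least $0.7\kappa$ for every other pair.

*Step 2: General recommendations.* By Carathéodory's theorem and measurable selection, each $x\in K$ is the mean of a finitely supported distribution on actions that depends measurably on $x$. Let $\phi(x)\in K$ be the mean of the deviated actions.

Draw a pair from the equilibrium, and then draw independently an action for each recommendation. By bilinearity, the expected gains of $\phi$ are those of Step 1. Thus
$$
2\cdot\frac\kappa{20}\ge0.7\kappa\,\Pr[\text{the actions are not both final}],
$$
and the first action is final with probability at least $3/4$.

*Step 3: The mean outcome.* By (2), $\langle y_N,e_N\rangle\ge0.99/\sqrt k$. Every $\psi\in W$ has
$$
\langle\psi,e_N\rangle\ge-\sqrt k\,\tau-\frac1{8k}\ge-\frac{0.2}{\sqrt k}.
$$
Hence $\langle\bar\psi,e_N\rangle\ge(0.75\cdot0.99-0.25\cdot0.2)/\sqrt k\ge1/(2\sqrt k)$. ∎

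### B.2 Proof of Lemma 3.3

Both probes depend only on the query. Suppose they are blind beyond $L$.

*Step 1: The best decoy.* If $g_\psi=0$, then $\psi_0=y_1$. Otherwise, let $t>L+1$ have parent $t'$. Then
$$
\big(\langle g_\psi,y_t\rangle-r_t\|g_\psi\|\big)-\big(\langle g_\psi,y_{t'}\rangle-r_{t'}\|g_\psi\|\big)
=\frac{\langle g_\psi,e_t\rangle}{\sqrt k}+\frac{\|g_\psi\|}{8k^2}>0 .
$$
So every minimizing node is at most $L+1$, and $\psi_0$ can be computed from the query and $e_1,\dots,e_{L+1}$.

*Step 2: Better honest actions are close.* Suppose the honest action with forecast $p$ and stage $t$ is strictly better than this decoy. Since $y_t\in W$, we have $\langle g_\psi,y_t\rangle\ge\langle g_\psi,\psi_0\rangle$. It follows that
$$
h(p)<h(p_0)+g_c\kappa .
$$
This forces $g_c>0$. Strong convexity then gives $h(p)\ge h(p_0)+g_c\|p-p_0\|^2$, so $\|p-p_0\|<\delta/4$.

*Step 3: Close actions use no later key.* For every $p$ within $\delta/4$ of $p_0$ and every $u>L$,
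$$
|\langle p,e_u\rangle|\le2\tau+\delta/4<\delta/2 .
$$
For such $p$, condition (S1) holds automatically at all $u>L$, and (S2) excludes all stages above $L+1$. The set of honest actions that beat the decoy can therefore be computed from the query and $e_1,\dots,e_{L+1}$. This set and the decoy determine the answer. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

Take a deterministic learner with average external regret at most $\varepsilon/2$ over $M=\mathrm{poly}(1/\varepsilon)$ rounds. Online gradient descent serves for loss queries, and Online Frank–Wolfe for LMO calls.

Let $H=\lceil4/\varepsilon\rceil$ and play $M^H$ rounds. For $0\le i\le H$, split the rounds into level-$i$ blocks of length $M^{H-i}$. In each block of level $i<H$, each player runs a fresh learner, which is updated after each sub-block with that sub-block's average loss. In every round, each player mixes uniformly over the current points of their $H$ learners.

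Fix a player. Let $V_i$ be the average, over level-$i$ blocks, of the smallest average loss of a fixed strategy in the block. The level-$i$ learners have average loss at most $V_i+\varepsilon/2$. After any deviation, their play is still constant on blocks of level $i+1$, so their average loss is at least $V_{i+1}$. The gain is at most
$$
\frac\varepsilon2+\frac{V_0-V_H}{H}\le\frac\varepsilon2+\frac2H\le\varepsilon .
$$
The time average of the product distributions is an $\varepsilon$-CE, and it uses $O(H^2M^H)$ calls. ∎

### C.2 Proof of Theorem 4.2

*Step 1: Cost and inner accuracy.* Algorithm 1 uses $O(T2^J)=O(\varepsilon^{-2})$ calls. By (6), $\mathcal P_\alpha(v)$ is within $\sqrt\alpha$ of the exact projection $\Pi_Z(v)$.

Fix $t$. Since $F$ is $1$-Lipschitz, the map $z\mapsto\Pi_Z(z_{t-1}-F(z)/2)$ is a $\frac12$-contraction. Let $z^*$ be its fixed point. Then
$$
\|z^j-z^*\|\le\tfrac12\|z^{j-1}-z^*\|+2^{-j/2},
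$$
so $\|z^j-z^*\|\le4\cdot2^{-j/2}$ by induction. With $\alpha=2^{-J}$ and $\hat z=z^J$, we obtain $\|\tilde z_t-\hat z\|\le7\sqrt\alpha$.

*Step 2: Each player's regret.* Inequality (6) holds for each player's block separately, by choosing $u$ equal to $z$ in the other block. Restrict inner products and norms to one block. For every strategy $u$ of that player,
$$
\langle z_t-z_{t-1}+\tfrac12F(\tilde z_t),\,z_t-u\rangle\le\alpha,\qquad
\langle\tilde z_t-z_{t-1}+\tfrac12F(\hat z),\,\tilde z_t-z_t\rangle\le\alpha .
$$
Add these inequalities, multiply by two, and drop the term $-\|z_{t-1}-\tilde z_t\|^2$:
$$
\langle F(\tilde z_t),\tilde z_t-u\rangle\le4\alpha+\|z_{t-1}-u\|^2-\|z_t-u\|^2-\|\tilde z_t-z_t\|^2+\langle F(\tilde z_t)-F(\hat z),\tilde z_t-z_t\rangle .
$$
The last two terms sum to at most $\frac14\|F(\tilde z_t)-F(\hat z)\|^2\le49\alpha/4$. Averaging over $t$, the gain from deviating to $u$ is at most $4/T+18\alpha\le\varepsilon$.

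*Step 3: The lower bound.* Let $m=\lceil\varepsilon^{-2}\rceil-1$. Let $X$ be the convex hull of $m$ independent uniform unit vectors, in a dimension larger than $m$ and of order $m^2\log m$. With probability at least $0.99$, their pairwise inner products are at most $1/(4m)$ in absolute value. The oracle returns the first optimal vertex. Let $Y$ be the unit ball, and take $A=I$ and $B=-I$.

Suppose the algorithm makes at most $m/10$ calls, and let $\bar x,\bar y$ be the means of its output. Fix its randomness and a possible sequence of returned indices. The corresponding $\bar x$ is a function of those vertices. If it lies outside their span, then almost surely it lies outside the span of all $m$ vertices. There are finitely many index sequences, and the vertices are almost surely linearly independent. So, almost surely, $\bar x\in X$ implies that $\bar x$ is a convex combination of returned vertices.

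On the event above, this gives $\|\bar x\|^2\ge9.75/m$, whereas the average $u$ of all the vertices has $\|u\|^2\le1.25/m$. The two players' largest gains from constant deviations sum to
$$
\|\bar x\|-\min_{x\in X}\langle x,\bar y\rangle\ \ge\ \|\bar x\|-\|u\|\ \ge\ \frac2{\sqrt m}\ >\ 2\varepsilon .
$$
The output is therefore not an $\varepsilon$-CCE. ∎
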